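\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wt}{\widetilde}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The conjugate gradient path]{The conjugate gradient path of an unbounded operator: existence without regularity and sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a solvable problem $Af=g$, with $A$ non-negative, self-adjoint and unbounded, the conjugate gradient iterates exist only for regular data, and even for smooth data they may miss the solution. We study instead the polygon through the iterates, parametrised by the energy error. For initial errors of norm at most one, a perturbation of size $\varepsilon$ of the initial error and of the rescaled resolvents of $A$ moves this polygon by at most $C(\log 1/\varepsilon)^{-1/2}$ in the Hilbert norm. The constant is absolute and the modulus is sharp. As a consequence, the polygon extends by continuity to a path that joins any initial guess to the nearest solution, with no regularity assumption. The path contains the classical iterates whenever they exist. For coercive $A$ it is the uniform limit of the conjugate gradient polygons of every convergent conforming Galerkin discretisation. For positive definite matrices, the iterates formed from the floating-point Lanczos process also stay near the exact path, provided the unit roundoff is polynomially small in the dimension, the condition number and the number of steps.
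\end{abstract}

\maketitle

\section{Introduction}

This work deals with the conjugate gradient method (CG) for the inverse linear problem
\begin{equation}\label{eq:problem}
 Af=g,\qquad g\in\ran A,
\end{equation}
where $A$ is a non-negative self-adjoint operator on a Hilbert space $\cH$. Neither $A$ nor its inverse on $\ran A$ is required to be bounded. Given an initial guess $f^{[0]}$, let $f^\circ$ be the solution nearest to it. The $N$-th iterate $f^{[N]}$ minimises the energy error $\|A^{1/2}(v-f^\circ)\|^2$ over
\[
 v\in f^{[0]}+\operatorname{span}\{r,Ar,\dots,A^{N-1}r\},\qquad r=Af^{[0]}-g.
\]

The method is due to Hestenes and Stiefel \cite{HS}. For bounded $A$ it converges for all data, with optimal rates found by Nemirovskiy and Polyak \cite{NP} (see also \cite{Hanke}). Differential operators can be brought into this setting by preconditioning \cite{GT}. The unbounded operator itself was treated by Caruso and Michelangeli \cite{CM,CMbook}, who proved convergence when $f^{[0]}-f^\circ$ is a quasi-analytic vector for $A$. They raised the question of the minimal assumptions on the data under which the method converges.

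For the iterates, strong assumptions cannot be avoided. If $A$ is the Dirichlet Laplacian on a square, $g=1$ and $f^{[0]}=0$, then not even the first step is defined, since $g$ has infinite energy. If all steps are defined, an indeterminate moment problem may still keep the iterates away from the solution. Yet CG runs to completion on every Galerkin discretisation of such a problem. One would like to know whether these runs approximate an object that belongs to the operator equation.

The difficulty is that the iterates are unstable. They depend discontinuously on the data \cite{ELP}, and perturbations as small as rounding errors can delay them by many steps \cite{Greenbaum,CLS}. On the other hand, Gergelits and Strako\v{s} \cite{GS} observed in experiments that, apart from this delay, the computed iterates keep close to the exact trajectory.

We prove that the trajectory is indeed stable, and that it exists for all data. Join consecutive iterates by segments and use the energy error $E$ as the parameter, in place of $N$. Our main estimate (Theorem \ref{thm:stability}) says that the resulting polygons $f_E$ and $\wt f_E$ of two normalised problems at distance $\varepsilon$ satisfy
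\begin{equation}\label{eq:intro}
 \sup_{E}\big\|(f_E-f^\circ)-(\wt f_E-\wt f^\circ)\big\|\leqslant\frac{C}{\sqrt{\log(2+1/\varepsilon)}}\,.
\end{equation}
The constant does not depend on the dimension, the spectrum or the number of steps, and the modulus cannot be improved. The estimate has the following consequences.
\begin{itemize}
\item[(i)] Every problem \eqref{eq:problem} and every $f^{[0]}\in\cH$ determine a \emph{conjugate gradient path} from $f^{[0]}$ to $f^\circ$. It passes through the classical iterates as far as they exist, and continues where they stop (Theorem \ref{thm:path}, Corollary \ref{cor:smooth}).
\item[(ii)] The path keeps the variational character of CG, with spaces spanned by a solution of the wave equation in the role of Krylov spaces (Theorem \ref{thm:wave}).
\item[(iii)] For coercive $A$, the CG polygons of all convergent conforming Galerkin discretisations tend to this one path (Corollary \ref{cor:Galerkin}).
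\item[(iv)] At sufficiently high precision, an iterate formed from the floating-point Lanczos process is close to the point of the exact path whose parameter is its energy error (Theorem \ref{thm:rounding}).
\end{itemize}

Interpolation between iterates is familiar from trust-region methods \cite{Steihaug} and from early stopping \cite{HR}. It is also classical that the CG recurrences describe a Stieltjes string. Krein's correspondence between strings and spectral measures \cite{DM} is continuous \cite{Kasahara}, which offers a qualitative route to a limiting object. That continuity is proved by compactness and concerns the masses of the string. We need a uniform estimate for the vectors, and we know of no earlier bound of the type \eqref{eq:intro}. Its proof uses no inverse spectral theory, but it borrows an idea from the ordering theorem of de Branges \cite{dB} (Remark \ref{rem:dB}).

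Section \ref{sec:setup} contains the definitions and the main statements. Section \ref{sec:tech} prepares the algebraic and function-theoretic tools, and Section \ref{sec:proofs} gives the proofs. Discretisation and rounding errors are treated in Section \ref{sec:num}.

\section{Set-up and main results}\label{sec:setup}

We take $\cH$ complex; the real case follows by complexification. The letters $C,c$ denote positive absolute constants. We write $\PP_N$ for the real polynomials of degree at most $N$, and $\PP_N^{(1)}$ for those with $p(0)=1$.

The errors of the iterates depend only on $A$ and on the initial error $u=f^{[0]}-f^\circ$, which is orthogonal to $\ker A$. In order to include discretisations, we call $(A,u)$ a \emph{pair} if $A$ is a non-negative self-adjoint operator in a closed subspace $\mathcal V\subset\cH$ and $u\in\mathcal V\ominus\ker A$. The spectral measure $\mu$ of $u$ is then carried by $(0,\infty)$ and has mass $\|u\|^2$.

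If $u\in\cD(A^{N+1/2})$, let $u^{[N]}$ be the vector of least energy among the $p(A)u$ with $p\in\PP_N^{(1)}$, and set
\begin{equation}\label{eq:EN}
 E_N:=\|A^{1/2}u^{[N]}\|^2=\min_{p\in\PP_N^{(1)}}\int\lambda\,p^2\,\ud\mu .
\end{equation}
Thus $f^{[N]}=f^\circ+u^{[N]}$. The numbers $E_N$ decrease strictly until they reach zero. The \emph{polygon} $E\mapsto u_E$ through the iterates is defined by
\begin{equation}\label{eq:polygon}
 u_E=u\ \text{ for }E\geqslant E_0,\qquad u_{E_N}=u^{[N]},\qquad u_E\text{ is affine on }[E_{N+1},E_N].
\end{equation}
A pair is \emph{finite} if $\mu$ has finite support. In this case CG terminates, and \eqref{eq:polygon} defines $u_E$ for all $E\geqslant0$, with $u_E=0$ at $E=0$.

Next we define a distance between pairs. For $\varphi(\lambda)=\psi((1+\lambda)^{-1})$ with $\psi\in C^2[0,1]$, put $\|\varphi\|_*:=\max_{j\leqslant2}\|\psi^{(j)}\|_\infty$. For two pairs $(A,u)$, $(\wt A,\wt u)$ and $E>0$, set
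\begin{equation}
 d_E:=\sup_{\|\varphi\|_*\leqslant1}\big\|\varphi(A/E)u-\varphi(\wt A/E)\wt u\big\|,\qquad d:=\sup_{E>0}d_E .
\end{equation}
Let $R_E:=E(A+E)^{-1}$, extended by zero on $\mathcal V^\perp$. We check in Lemma \ref{lem:distance} that
\begin{equation}\label{eq:dbound}
 \|u-\wt u\|\leqslant d_E\leqslant\|u-\wt u\|+C\|u\|\,\|R_E-\wt R_E\|,
\end{equation}
and that strong resolvent convergence, together with norm convergence of the vectors, implies convergence in the pseudometric $d$. In particular, $d=\|u-\wt u\|$ when $\wt A=A$. If $e^{-\varepsilon}A\leqslant\wt A\leqslant e^{\varepsilon}A$ as forms, then $\|R_E-\wt R_E\|\leqslant\varepsilon$ for every $E$.

\begin{theorem}[The path]\label{thm:path}
For each $E\geqslant0$, the map $(A,u)\mapsto u_E$ has a unique $d$-continuous extension from finite pairs to all pairs. For every pair the following holds.
\begin{itemize}
\item[(i)] The curve $E\mapsto u_E$ is continuous in $\cH$, its norm is non-decreasing, and
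\[
 \lim_{E\to\infty}u_E=u,\qquad\lim_{E\to0}u_E=0,\qquad\|A^{1/2}u_E\|^2\leqslant E .
\]
\item[(ii)] If $u\in\cD(A^{N+1/2})$, then on $[E_N,\infty)$ the curve is the polygon \eqref{eq:polygon}.
\end{itemize}
\end{theorem}

We call $f_E:=f^\circ+u_E$ the \emph{conjugate gradient path}. As $E$ decreases from $\infty$ to $0$, it runs from $f^{[0]}$ to $f^\circ$, which it approaches both in norm and in energy. This holds for all $g\in\ran A$ and $f^{[0]}\in\cH$.

\begin{theorem}[Sharp stability]\label{thm:stability}~
\begin{itemize}
\item[(i)] For any two pairs with $\|u\|,\|\wt u\|\leqslant1$ and any $E>0$,
\begin{equation}\label{eq:main}
 \|u_E-\wt u_E\|\leqslant\frac{C}{\sqrt{\log(2+1/d_E)}}\,,
\end{equation}
where the right-hand side is read as zero if $d_E=0$.
\item[(ii)] Let $A=\operatorname{diag}((2j-1)^2)_{j\geqslant1}$ on $\ell^2$. For every small $\varepsilon>0$ there are finitely supported $u,\wt u$ of norm at most one, with $\|u-\wt u\|\leqslant\varepsilon$, and an index $N$, such that
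\[
 \inf_{E\geqslant0}\|\wt u^{[N]}-u_E\|\geqslant\frac{c}{\sqrt{\log(1/\varepsilon)}}\,.
\]
\end{itemize}
\end{theorem}

The operator in (ii) is $-\ud^2/\ud x^2$ on $(0,\pi/2)$ with mixed boundary conditions. So the modulus is optimal for one fixed differential operator, and no other parametrisation would improve it.

To describe the path without passing to a limit, consider
\[
 w(\tau):=f^\circ+\cos(\tau\sqrt A)\,u .
\]
This is the mild solution of $w''+Aw=g$ with $w(0)=f^{[0]}$ and $w'(0)=0$. For smooth data its derivatives at $\tau=0$ span the Krylov spaces. For arbitrary data and $t>0$, let $\mathcal W_t$ be the intersection, over $t'>t$, of the closed real affine hulls of $\{w(\tau):0\leqslant\tau\leqslant t'\}$. Set
\[
 \mathcal E(t):=\inf_{v\in\mathcal W_t}\|A^{1/2}(v-f^\circ)\|^2,
\]
the energy being infinite outside $\cD(A^{1/2})$.

\begin{theorem}[Variational property]\label{thm:wave}
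For every problem \eqref{eq:problem}, every $f^{[0]}\in\cH$ and every $t>0$, one has $\mathcal E(t)\leqslant t^{-2}\|u\|^2$ and $f_E\in\mathcal W_t$ for all $E\geqslant\mathcal E(t)$. The point $f_{\mathcal E(t)}$ is the unique minimiser of the energy error over $\mathcal W_t$.
\end{theorem}

The classical iteration is located on the path as follows.

\begin{corollary}\label{cor:smooth}
Let $u\in\bigcap_N\cD(A^N)$ and $E_\infty:=\lim_NE_N$. Then $f^{[N]}\to f_{E_\infty}$ in norm and in energy. The limit is $f^\circ$ if and only if the measure $\lambda\,\ud\mu(\lambda)$ is determinate in the sense of Hamburger.
\end{corollary}

The criterion itself is classical moment theory. In the example of \cite[Proposition 4.8]{CM}, the measure $\lambda\,\ud\mu$ is a multiple of a log-normal law. The iterates therefore accumulate at an interior point of the path, and the path goes on from there to the solution.

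\begin{remark}\label{rem:limits}
Neither the iteration index nor the energy norm can be used in Theorem \ref{thm:stability}. Take $A=\operatorname{diag}(1,y)$, $u=(1,0)$ and $\wt u=(1,y^{-3/2})$ with $y\to\infty$. Then $u-\wt u\to0$ in norm and in energy, while
\[
 u^{[1]}=0,\qquad \wt u^{[1]}=\tfrac12(1-y^{-1})\,(1,-y^{-1/2}).
\]
Thus $\|u^{[1]}-\wt u^{[1]}\|\to\frac12$. The energy distance of $\wt u^{[1]}$ from the whole path of $u$ also tends to $\frac12$.
\end{remark}

\begin{remark}
The $\theta$-iterates of \cite{CM} minimise $\|A^{\theta/2}(v-f^\circ)\|$. Their polynomials are the CG polynomials of the pair $(A,A^{(\theta-1)/2}u)$, whenever this vector is defined. Theorems \ref{thm:path} and \ref{thm:stability} then apply to them in the norm $\|A^{(\theta-1)/2}\cdot\|$. For instance, the minimal residual polygon ($\theta=2$) is stable in the energy norm.
\end{remark}

\section{Intermediate technical facts}\label{sec:tech}

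We begin with the properties of the distance.

\begin{lemma}\label{lem:distance}
The bounds \eqref{eq:dbound} hold. If $(A_n,u^{(n)})$ and $(A,u)$ are pairs such that $u^{(n)}\to u$ and $R_1^{(n)}\to R_1$ strongly, then their distance $d$ tends to zero.
\end{lemma}

\begin{proof}
The lower bound follows by taking $\varphi=1$. For the upper bound, note that $\varphi(A/E)u=\psi(R_E)u$. Extend $\psi$ to a $C^2$ function supported in $[-1,2]$, with comparable norm. Then $\int|t\widehat\psi(t)|\,\ud t\leqslant C$, and it remains to use $\|e^{itR_E}-e^{it\wt R_E}\|\leqslant|t|\,\|R_E-\wt R_E\|$.

Under the convergence assumption, $\phi(A_n)u^{(n)}\to\phi(A)u$ for each $\phi\in C_c(0,\infty)$. Fix $\zeta\in C^1_c(0,\infty)$. If $\|\varphi\|_*\leqslant1$, then $|\varphi|\leqslant1$ and $|\lambda\varphi'(\lambda)|\leqslant1$. So the functions $\zeta\,\varphi(\cdot/E)$, for all such $\varphi$ and all $E$, form a precompact set in the uniform norm, and the convergence is uniform over this set. Hence $\limsup d\leqslant2\|u-\zeta(A)u\|$. This is arbitrarily small, because $u\perp\ker A$.
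\end{proof}

The next lemma contains all that we use about the algorithm. Its bounds do not involve the number of steps.

\begin{lemma}\label{lem:finite}
Let $(A,u)$ be a finite pair. For $E>0$ there is a real polynomial $s_E$ with $s_E(0)=1$ and $u_E=s_E(A)u$, and the following holds.
\begin{itemize}
\item[(i)] $\|u_E\|$ is non-decreasing, and $\|A^{1/2}(u_E-u_{E'})\|^2\leqslant|E-E'|$ for $E,E'\geqslant0$.
\item[(ii)] If $E\in[E_{k+1},E_k]$, then $s_E\in\PP_{k+1}$ and
\begin{equation}\label{eq:reproducing}
 \int\lambda\,s_E\,p\,\ud\mu=E\,p(0)\qquad(p\in\PP_k).
\end{equation}
If $E=E_k$, then $s_E$ is the minimising polynomial in \eqref{eq:EN}.
\item[(iii)] Let $\|u\|\leqslant1$ and $s:=s_1$. Then
\begin{equation}\label{eq:growth}
 |s(z)|\leqslant e^{1+2\sqrt{|z|}}\qquad(z\in\mathbb C).
\end{equation}
For $z\notin[0,\infty)$, the functions
\[
 T(z):=1+z\int\frac{\lambda s(\lambda)}{\lambda-z}\,\ud\mu,\qquad
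 \gamma(z):=1+z\int\frac{\lambda s(\lambda)^2}{\lambda-z}\,\ud\mu
\]
satisfy
\begin{equation}\label{eq:gamma}
 s(z)T(z)=\gamma(z)=\int_{(0,\infty]}\frac{\ud\nu(\lambda)}{1-z/\lambda}\neq0 .
\end{equation}
Here $\nu$ is the probability measure equal to $\lambda s^2\,\ud\mu$ on $(0,\infty)$, with the remaining mass at $\infty$. Moreover, $\gamma(-t)\geqslant(1+t)^{-1}$ for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu$ have $n$ atoms. For $0\leqslant k\leqslant n$, let $a_k\in\PP_k^{(1)}$ minimise $\int a^2\,\ud\mu$, and let $D_k$ be the minimum. Then $\|u\|^2=D_0\geqslant\dots\geqslant D_n=0$, and
\begin{equation}\label{eq:ak}
 \int a_k\,p\,\ud\mu=D_k\,p(0)\qquad(p\in\PP_k).
\end{equation}
In particular, $a_0,\dots,a_{n-1}$ are orthogonal polynomials for $\lambda\,\ud\mu$. For $k<n$ put
\[
 m_k:=\Big(\int\lambda a_k^2\,\ud\mu\Big)^{-1},\qquad M_k:=\sum_{j\leqslant k}m_j,\qquad b_k:=\sum_{j\leqslant k}m_ja_j .
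\]
Expanding $p\in\PP_k$ in the $a_j$ gives $\int\lambda b_kp\,\ud\mu=p(0)$. Hence $b_k/M_k$ is the minimiser in \eqref{eq:EN}, and $E_k=1/M_k$. By \eqref{eq:ak}, the polynomial $(a_k-a_{k+1})/\lambda\in\PP_k$ represents the functional $p\mapsto(D_k-D_{k+1})p(0)$ in the same inner product. Therefore, with $b_{-1}=0$,
\begin{equation}\label{eq:string}
 b_k=b_{k-1}+m_ka_k,\qquad a_{k+1}=a_k-(D_k-D_{k+1})\,\lambda\,b_k .
\end{equation}
Set $M_{-1}=0$ and $M_n=\infty$, and let $k(x)=k$ for $M_{k-1}<x\leqslant M_k$. Define
\[
 s_E:=E\int_0^{1/E}a_{k(x)}\,\ud x .
\]
This equals $1$ for $E\geqslant E_0$, equals $b_k/M_k$ at $E_k$, tends to $a_n$ as $E\to0$, and is affine in $E$ between these values. So $u_E=s_E(A)u$. Also (ii) holds, since \eqref{eq:reproducing} is true at both ends of each interval.

By \eqref{eq:ak}, $\int a_ja_k\,\ud\mu=D_{\max(j,k)}$. Hence $\|u_E\|^2=2\int_0^1xD_{k(x/E)}\,\ud x$, which is non-decreasing in $E$. The steps $u^{[k]}-u^{[k+1]}$ are mutually orthogonal in the energy inner product and have energies $E_k-E_{k+1}$. This gives (i), and in particular $\|u_E\|\leqslant\|u\|$ and $\|A^{1/2}u_E\|^2\leqslant E$.

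For \eqref{eq:growth}, fix $z$, put $q=1+\sqrt{|z|}$, and follow the quantity $|a(z)|+q|b(z)|$ along \eqref{eq:string}. Its initial value is $1$. Adding $ma$ to $b$ multiplies it by at most $1+qm$, and updating $a$ multiplies it by at most $1+(D_k-D_{k+1})|z|/q$. The polynomial $s$ is the value of $b$ when the added masses total $1$, the last one possibly being added only in part. Thus $q|s(z)|\leqslant\exp(q+|z|/q)$, which implies \eqref{eq:growth}.

Next,
\[
 \gamma(z)-s(z)T(z)=1-s(z)+z\int\lambda s(\lambda)\,\frac{s(\lambda)-s(z)}{\lambda-z}\,\ud\mu=0 .
\]
The last equality is trivial if $s=1$, and otherwise follows from \eqref{eq:reproducing}. The integral representation in \eqref{eq:gamma} is immediate from $\int\lambda s^2\,\ud\mu\leqslant1$. It shows that $\gamma>0$ on the negative axis, and that $\im\gamma\neq0$ off the real axis unless $\gamma\equiv1$. Finally $\int\lambda^{-1}\ud\nu=\int s^2\,\ud\mu\leqslant1$, so Jensen's inequality gives $\gamma(-t)\geqslant(1+t)^{-1}$.
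\end{proof}

We turn to function theory. Write $\varrho(z):=\operatorname{dist}(z,[0,\infty))$. Two classical results will be used.

\smallskip
\emph{Tsuji's estimate} \cite[Theorems III.67--68]{Tsuji}. Let $v$ be continuous on $\{|z|\leqslant R\}$, $R\geqslant4$, and subharmonic inside, with $0\leqslant v\leqslant B$. Let $\theta(t)$ be the angular measure of $\{v>0\}$ on the circle $|z|=t$, replaced by $\infty$ if $v>0$ on the whole circle. Then
\[
 \max_{|z|\leqslant1}v\leqslant CB\exp\Big(-\pi\int_2^{R/2}\frac{\ud t}{t\,\theta(t)}\Big).
\]

\emph{The Levinson--Sj\"oberg theorem} \cite[Sect.~VII.D.7]{Koosis}, in a special case. For fixed $K$, the functions holomorphic in $\{|z|<\frac12\}$ and bounded in modulus by $\exp(K|\im z|^{-2})$ are uniformly bounded on $\{|z|\leqslant\frac14\}$.

\begin{lemma}\label{lem:two}
Let $v_1,v_2$ be as in Tsuji's estimate, with the same $R$ and $B$. Suppose that $v_1v_2=0$ wherever $\varrho\geqslant1$. Then one of them is at most $CB/R$ on the unit disc.
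\end{lemma}

\begin{proof}
We may assume that neither vanishes identically on the unit disc, so that $\theta_1,\theta_2>0$ on $[2,R/2]$. The part of the circle $|z|=t$ where $\varrho<1$ has angular measure at most $\pi/t$. If both $\theta_j$ are finite, then $\theta_1+\theta_2\leqslant2\pi+\pi/t$, whence
\[
 \frac\pi{\theta_1}+\frac\pi{\theta_2}\geqslant\frac{4\pi}{\theta_1+\theta_2}\geqslant2-\frac1t .
\]
If one is infinite, the other is at most $\pi/t$, and the left-hand side is at least $t\geqslant2$. Multiplying the two estimates bounds the product of the two maxima by $CB^2/R^2$.
\end{proof}

\begin{lemma}\label{lem:Harnack}
Let $K\geqslant1$ and $0<\tau<1$. Let $\Phi$ be holomorphic and zero-free in $\{|z|<1\}\setminus[0,1)$, with $|\Phi|\leqslant K/\varrho$ and $|\Phi(-\tau)|\geqslant1/K$. Then
\[
 |\Phi(z)|\geqslant\exp(-K'|\im z|^{-2})\qquad(|z|\leqslant\tfrac12,\ \im z\neq0),
\]
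where $K'$ depends only on $K$ and $\tau$.
\end{lemma}

\begin{proof}
Fix a connected open set, relatively compact in the slit disc, that contains $-\tau$ and $\Sigma=\{|z|\leqslant\frac34,\ |\im z|\geqslant\frac18\}$. On it $\log|\Phi|$ is harmonic and bounded above. By Harnack's inequality it is bounded below on $\Sigma$, in terms of $K$ and $\tau$.

Now let $z=x+iy$ with $|x|\leqslant\frac12$ and $0<y<\frac18$. The function $v=\log(2K/y)-\log|\Phi|$ is harmonic and non-negative in the disc of radius $\frac18-\frac y2$ centred at $x+\frac i8\in\Sigma$. Harnack's inequality gives
\[
 -\log|\Phi(z)|\leqslant v(z)\leqslant\frac{v(x+i/8)}{2y}\leqslant\frac{K'}{y^2}\,.
\]
The case $y<0$ is the same.
\end{proof}

\section{Proofs of the main theorems and additional observations}\label{sec:proofs}

We first prove the stability estimate for finite pairs. The construction of the path will follow from it.

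\begin{proof}[Proof of Theorem \ref{thm:stability}(i) for finite pairs]
Dividing both operators by $E$, we may assume $E=1$. Let $s,T,\gamma$ and $\wt s,\wt T,\wt\gamma$ be given by Lemma \ref{lem:finite}(iii), and let $\varepsilon\geqslant d_1$ be positive.

\smallskip
\emph{Step 1: comparison of the measures.}
Fix a smooth $\chi_0:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $L\geqslant1$ put $\chi(\lambda)=\chi_0(\lambda/L^2)$. Consider the functions $\varphi=\chi\wt s$ and $\varphi=\chi\,q_1q_2$, where
\[
 q_1\in\{s^2,\ s\wt s,\ \wt s^{\,2}\},\qquad q_2\in\Big\{1,\ \lambda,\ \frac{t\lambda}{\lambda+t},\ \frac{\lambda^2}{\lambda+t}\Big\},\qquad1\leqslant t\leqslant L .
\]
By \eqref{eq:growth} and Cauchy's estimates, they all satisfy $\|\varphi\|_*\leqslant e^{C_1L}$ with an absolute $C_1\geqslant1$. Choose
\begin{equation}\label{eq:L}
 L:=\frac{\log(1/\varepsilon)}{C_1+2},\qquad\eta:=e^{-L}.
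\end{equation}
We may assume that $L$ exceeds a large absolute constant, since the left-hand side of \eqref{eq:main} is at most $2$. The definition of $d_1$ and $\|u-\wt u\|\leqslant\varepsilon$ then give, for each of these functions,
\begin{equation}\label{eq:compare}
 \|\varphi(A)u-\varphi(\wt A)\wt u\|\leqslant\eta,\qquad\Big|\int\varphi\,\ud\mu-\int\varphi\,\ud\wt\mu\Big|\leqslant\eta .
\end{equation}

\emph{Step 2: two holomorphic functions.}
We pair the polynomial of each problem with the function $T$ of the other:
\begin{equation}\label{eq:product}
 P:=\wt s\,T,\qquad\wt P:=s\,\wt T,\qquad\text{so that}\qquad P\wt P=\gamma\wt\gamma .
\end{equation}
These rational functions have neither zeros nor poles off $[0,\infty)$, and $P(0)=\wt P(0)=1$. To remove their poles below $L^2$, set
\[
 \ud\omega:=\chi\lambda s\wt s\,\ud\mu,\qquad H(z):=\int\frac{\lambda}{\lambda-z}\,\ud\omega,\qquad F:=P-H .
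\]
Define $\wt\omega,\wt H,\wt F$ in the same way from $\wt\mu$ and $\wt P$. Every estimate in this step holds equally with the two problems exchanged. We have
\[
 F(z)=\wt s(z)+\int\chi\lambda s\,\frac{z\wt s(z)-\lambda\wt s(\lambda)}{\lambda-z}\,\ud\mu
 +z\wt s(z)\int(1-\chi)\frac{\lambda s}{\lambda-z}\,\ud\mu .
\]
Hence $F$ is holomorphic in $|z|<L^2$. By \eqref{eq:growth} and $\int|s|\,\ud\mu\leqslant1$,
\begin{equation}\label{eq:Fgrowth}
 |F(z)|\leqslant e^{CL}\qquad(|z|\leqslant L^2/2).
\end{equation}

For $1\leqslant t\leqslant L$ let $\Gamma(t):=\frac12(\gamma(-t)+\wt\gamma(-t))$. This function is non-increasing, and $\Gamma(t)\geqslant(1+L)^{-1}\geqslant\eta$. Use $|s\wt s|\leqslant\frac12(s^2+\wt s^{\,2})$, and replace $\mu$ by $\wt\mu$ in the second term by means of \eqref{eq:compare}. The two expressions for $\gamma$ in Lemma \ref{lem:finite} then give
\begin{equation}\label{eq:omega}
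 \int\frac{\lambda}{\lambda+t}\,\ud|\omega|\leqslant\Gamma(t)+\frac\eta2\leqslant2\Gamma(t),\qquad
 \int\frac{t}{\lambda+t}\,\ud|\omega|\leqslant1-\Gamma(t)+\frac\eta2 .
\end{equation}
Consequently the number
\[
 \alpha(t):=F(0)+H(-t)=1-\int\frac{t}{\lambda+t}\,\ud\omega
\]
lies in $[\Gamma(t)/2,2]$. It follows that $|F(0)|\leqslant\alpha(t)+2\Gamma(t)\leqslant5\alpha(t)$. By \eqref{eq:compare}, also $|\wt F(0)|\leqslant|F(0)|+\eta\leqslant7\alpha(t)$. Therefore
\[
 h:=\Gamma(L)+|F(0)|+|\wt F(0)|
\]
satisfies
\begin{equation}\label{eq:h}
 (1+L)^{-1}\leqslant h\leqslant14\,\alpha(t)\leqslant28\qquad(1\leqslant t\leqslant L).
\end{equation}
Finally, for $\lambda\geqslant0$ and $z\notin[0,\infty)$,
\[
 \frac{\lambda+L}{|\lambda-z|}\leqslant\Lambda(z):=\frac{2|z|+L}{\varrho(z)},
\]
and $\Lambda\geqslant1$. So \eqref{eq:gamma} and \eqref{eq:omega} yield
\begin{equation}\label{eq:Lambda}
 |\gamma|,\ |\wt\gamma|,\ |H|,\ |\wt H|\;\leqslant\;2h\Lambda .
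\end{equation}

\emph{Step 3: one of the two functions is small.}
Let $G(z):=(F(z)-F(0))/z$, and define $\wt G$ likewise. By \eqref{eq:product} and \eqref{eq:Lambda}, $\min(|P|,|\wt P|)\leqslant2h\Lambda$. Where $\varrho(z)\geqslant L$ we have $|z|\geqslant L$, and hence
\[
 \min(|G(z)|,|\wt G(z)|)\leqslant\frac{5h\Lambda(z)}{|z|}\leqslant\frac{15h}{L}\,.
\]
Apply Lemma \ref{lem:two} with $R=L/2$ to
\[
 v_1(z)=\log^+\frac{L|G(Lz)|}{15h},\qquad v_2(z)=\log^+\frac{L|\wt G(Lz)|}{15h}\,.
\]
By \eqref{eq:Fgrowth}, \eqref{eq:h} and the maximum principle, we can take $B=CL$. So one of $v_1,v_2$ is bounded on the unit disc by an absolute constant. The conclusion \eqref{eq:derivatives} below is symmetric in the two problems, and in proving it we may suppose that
\begin{equation}\label{eq:Gsmall}
 |G(z)|\leqslant Kh/L\qquad(|z|\leqslant L),
\end{equation}
with an absolute $K\geqslant1$.

\smallskip
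\emph{Step 4: the other one is small too.}
By \eqref{eq:Lambda} and \eqref{eq:Gsmall},
\[
 |P(z)|\leqslant|F(0)|+|zG(z)|+|H(z)|\leqslant(K+7)\,\frac{hL}{\varrho(z)}\qquad(|z|\leqslant L).
\]
At $t=L/(28K)$, which lies in $[1,L]$, \eqref{eq:h} gives
\[
 P(-t)=\alpha(t)-t\,G(-t)\geqslant\frac h{14}-\frac h{28}=\frac h{28}\,.
\]
Lemma \ref{lem:Harnack} thus applies to $\Phi(z)=P(Lz)/h$, with absolute constants. Since $\wt F=\gamma\wt\gamma/P-\wt H$, we obtain from \eqref{eq:Lambda}
\[
 |\wt F(Lz)|\leqslant h\exp(C|\im z|^{-2})\qquad(|z|\leqslant\tfrac12).
\]
By the Levinson--Sj\"oberg theorem, $|\wt F|\leqslant Ch$ on the disc of radius $L/4$. Cauchy's estimate, \eqref{eq:Gsmall} and $h\leqslant28$ now show that
\begin{equation}\label{eq:derivatives}
 |F'(0)|+|\wt F'(0)|\leqslant C/L .
\end{equation}

\emph{Step 5: conclusion.}
Differentiate $P\wt P=\gamma\wt\gamma$ at the origin. We have $\gamma'(0)=\int s^2\,\ud\mu$ and $H'(0)=\int\chi s\wt s\,\ud\mu$, so
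\[
 F'(0)+\wt F'(0)=\int s^2\,\ud\mu+\int\wt s^{\,2}\,\ud\wt\mu-\int\chi s\wt s\,\ud\mu-\int\chi s\wt s\,\ud\wt\mu .
\]
By \eqref{eq:compare}, the right-hand side is at least $\int\chi(s-\wt s)^2\,\ud\mu-2\eta$. The latter integral is therefore at most $C/L$. Also $\|((1-\chi)s)(A)u\|\leqslant1/L$, because $\int\lambda s^2\,\ud\mu\leqslant1$. Hence
\begin{equation}\label{eq:half}
 \|s(A)u-(\chi\wt s)(A)u\|\leqslant CL^{-1/2}.
\end{equation}
By \eqref{eq:compare}, $(\chi\wt s)(A)u$ is within $\eta$ of $(\chi\wt s)(\wt A)\wt u$, which in turn is within $1/L$ of $\wt s(\wt A)\wt u$. Together with \eqref{eq:L}, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}, and of Theorem \ref{thm:stability}(i) in general]
Multiplying $u$ by $a>0$ replaces $u_E$ by $a\,u_{E/a^2}$. So the estimate just proved shows that, on finite pairs with bounded $\|u\|$, the polygon is uniformly continuous with respect to $d$, uniformly in $E$.

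Given any pair $(A,u)$, let $A_n:=\vartheta_n(A)$, where $\vartheta_n(\lambda)=\min\{n,(\lfloor n\lambda\rfloor+1)/n\}$. The pairs $(A_n,u)$ are finite, and they converge to $(A,u)$ by Lemma \ref{lem:distance}. Thus finite pairs are dense, the continuous extension exists and is unique, and \eqref{eq:main} passes to the limit.

The polygons $u^{(n)}_E$ of $(A_n,u)$ converge to $u_E$ uniformly in $E$. Each is continuous, has non-decreasing norm, vanishes at $E=0$ and equals $u$ for large $E$. This gives (i), except for the energy bound. For the latter, let first $n\to\infty$ and then $k\to\infty$ in $\|A_n^{1/2}\mathbf 1_{[0,k]}(A)u^{(n)}_E\|^2\leqslant E$.

In (ii) we may assume that $\mu$ has infinite support. Since $\vartheta_n(\lambda)\leqslant\lambda+1$, the moments of $(A_n,u)$ of order at most $2N+1$ converge to those of $\mu$. The limiting Gram matrices in \eqref{eq:EN} are positive definite. So for $k\leqslant N$ the minimising polynomials, the energies and the iterates all converge. As $E_0>\dots>E_N$, the claim follows.
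\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}(ii)]
Write $\lambda_j=(2j-1)^2$. Suppose that exactly the first $m$ coordinates $u(j)$ of a real vector $u$ are non-zero. Taking Lagrange polynomials in \eqref{eq:reproducing} shows that the last segment of its polygon is
\begin{equation}\label{eq:last}
 u_E=Ex,\qquad0\leqslant E\leqslant\Big(\sum_j\lambda_jx(j)^2\Big)^{-1},\qquad x(j)=\frac{\ell_j^{(m)}}{\lambda_ju(j)}\quad(j\leqslant m),
\end{equation}
where $\ell_j^{(m)}=\prod_{i\leqslant m,\,i\neq j}(1-\lambda_j/\lambda_i)^{-1}$. The product formula for $\cos(\pi\sqrt\lambda/2)$ gives
\begin{equation}\label{eq:ell}
 |\ell_j^{(m)}|=\frac{4}{\pi\sqrt{\lambda_j}}\prod_{i>m}\Big(1-\frac{\lambda_j}{\lambda_i}\Big).
\end{equation}

Let $n$ be large and $a=\lceil\sqrt n\,\rceil$. Put $w_a=1$ and $w_j=1/\lambda_j$ for $j\neq a$. Define
\[
 \wt u(j):=\ell_j^{(2n)}\big/\sqrt{\lambda_jw_j}\quad(j\leqslant2n),\qquad\wt u(j):=0\quad(j>2n),
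\]
and let $u$ be the truncation of $\wt u$ to its first $n$ coordinates. By \eqref{eq:ell}, $\|\wt u\|^2\leqslant2$. For $n<j\leqslant m=2n$, the factors with $2n<i\leqslant4n$ in \eqref{eq:ell} have product at most $e^{-n/8}$. Hence $\|u-\wt u\|\leqslant\sqrt2\,e^{-n/8}$.

Let $r_j:=\prod_{n<i\leqslant2n}(1-\lambda_j/\lambda_i)$ for $j\leqslant2n$. Then $0\leqslant r_j\leqslant1$ and $r_a\leqslant e^{-1/16}$, while $r_j\to1$ as $n\to\infty$ for each fixed $j$. By \eqref{eq:last}, the directions of the two last segments and their upper parameters are
\[
 \wt x(j)=\sqrt{w_j/\lambda_j},\quad\wt E=\Big(\sum_{j\leqslant2n}w_j\Big)^{-1};\qquad
 x(j)=r_j\wt x(j),\quad E^*=\Big(\sum_{j\leqslant2n}r_j^2w_j\Big)^{-1}.
\]
In particular $\wt u^{[2n-1]}=\wt E\wt x$. We have $\frac13\leqslant\wt E\leqslant\frac12$, and the term $j=a$ gives $E^*\geqslant(1+c)\wt E$. Moreover $\|\wt x\|\geqslant1$, and $\|x-\wt x\|\to0$ by dominated convergence.

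If $E\geqslant E^*$, then $\|u_E\|\geqslant E^*\|x\|\geqslant\|\wt E\wt x\|+c$ for large $n$. If $E\leqslant E^*$, the coordinates $1$ and $a$ of $\wt E\wt x-u_E$ are $\wt E-r_1E$ and $(\wt E-r_aE)/\sqrt{\lambda_a}$. Since
\[
 r_1(\wt E-r_aE)-r_a(\wt E-r_1E)=(r_1-r_a)\wt E\geqslant c,
\]
one of these coordinates has modulus at least $c/\sqrt n$. Thus $\|\wt u^{[2n-1]}-u_E\|\geqslant c/\sqrt n$ for every $E$. It remains to divide both vectors by $\sqrt2$ and to take $n=\lceil8\log(1/\varepsilon)\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wave}]
Translate by $f^\circ$, so that $w(\tau)=\cos(\tau\sqrt A)u$. The average of $w$ over $[0,t]$ belongs to $\mathcal W_t$, and its energy is $t^{-2}\|\sin(t\sqrt A)u\|^2$. This proves the bound on $\mathcal E(t)$.

Let $A_h:=4h^{-2}\sin^2(h\sqrt A/2)$. This operator is bounded, $A_h\leqslant A$, and $(A_h,u)$ is a pair for all but countably many $h>0$. Let $h\to0$ through such values. By Lemma \ref{lem:distance}, these pairs converge to $(A,u)$. Since $\cos(jh\sqrt A)$ is the $j$-th Chebyshev polynomial of $1-h^2A_h/2$, the set $\{p(A_h)u:p\in\PP_N^{(1)}\}$ is the real affine hull of $w(0),w(h),\dots,w(Nh)$.

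Fix $E>\mathcal E(t)$ and $\epsilon>0$, and choose $v\in\mathcal W_t$ with $\|A^{1/2}v\|^2<E$. As $w$ is continuous, there are affine combinations $v_h$ of the $w(jh)$, $jh\leqslant t+\epsilon$, with $v_h\to v$. Let $m=\lceil\epsilon/h\rceil$ and
\[
 S_h:=\frac1{2m+1}\sum_{|j|\leqslant m}\cos(jh\sqrt A).
\]
Then $\|S_h\|\leqslant1$, and the formula for the Dirichlet kernel gives $\|A_h^{1/2}S_h\|\leqslant1/\epsilon$. So, for small $h$,
\[
 \|A_h^{1/2}S_hv_h\|\leqslant\|A^{1/2}v\|+\epsilon^{-1}\|v_h-v\|<\sqrt E .
\]
Here $S_hv_h=p(A_h)u$ with $p\in\PP_N^{(1)}$ and $Nh\leqslant t+3\epsilon$. Hence the $N$-th energy error of $(A_h,u)$ is below $E$. By Theorem \ref{thm:path}(ii), the point of its path with parameter $E$ lies on the first $N$ segments, and thus in the affine hull of $w([0,t+3\epsilon])$.

Letting $h\to0$ and then $\epsilon\to0$ shows that $u_E\in\mathcal W_t$. By continuity this extends to $E=\mathcal E(t)$. The energy of $u_{\mathcal E(t)}$ is at most $\mathcal E(t)$, so it is a minimiser. It is the only one, since the energy is strictly convex on $\cD(A^{1/2})\cap(\ker A)^\perp$.
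\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
By Theorem \ref{thm:path}, $u^{[N]}=u_{E_N}\to u_{E_\infty}$. Since $\|A^{1/2}(u^{[N]}-u^{[M]})\|^2=|E_N-E_M|$, the convergence holds in energy as well, and $\|A^{1/2}u_{E_\infty}\|^2=E_\infty$. By \eqref{eq:EN}, $E_N$ is the Christoffel function of $\lambda\,\ud\mu$ at the origin. Its limit is positive if the measure is indeterminate, and otherwise equals the mass at the origin \cite[Sect.~2.5]{Akhiezer}. That mass is zero.
\end{proof}

\begin{remark}[\textbf{Comparison with the ordering theorem}]\label{rem:dB}
In \cite[Theorem 35]{dB}, de Branges compares two spaces contained in the same $L^2$ space. He constructs two entire functions that cannot be large at the same point, and concludes that one of them vanishes. Step 3 is a local form of this idea. With two different measures, the information reaches only as far as $|z|\approx L^2$, and Lemma \ref{lem:two} turns it into a bound for $|z|\leqslant L$. This is the source of the exponent $\frac12$. The dichotomy alone is not enough, because Step 5 needs both derivatives. The second one is supplied by the lower bound on $\alpha$, which rests on comparing the polygons at equal energy.
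\end{remark}

\begin{remark}[\textbf{Comparison with \cite{NP,CM}}]
Those proofs split the spectral integral according to the smallest zero of the residual polynomial. In \cite{CM}, quasi-analyticity ensures that no spectral mass is left below the limit of these zeros. No such information is needed here, because \eqref{eq:growth} controls the polynomial by its energy level, whatever its degree. For non-smooth data the polynomials at a fixed level may have unbounded degrees along an approximating sequence. We make no assertion about the number of steps that a discretisation needs to reach that level.
\end{remark}

\section{Discretisation and rounding errors}\label{sec:num}

In this section $f^{[0]}=0$. Consider first an operator $A\geqslant1$ and finite-dimensional subspaces $\mathcal V_h\subset\cD(A^{1/2})$, with orthogonal projections $\Pi_h$. Assume that the energy distance of each vector of $\cD(A^{1/2})$ from $\mathcal V_h$ tends to zero as $h\to0$. Let $A_h$ be the operator in $\mathcal V_h$ defined by the restricted quadratic form. Denote by $f_{h,E}$ the polygon of CG, in the inner product of $\cH$, for the Galerkin equation $A_hf_h=\Pi_hg$.

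\begin{corollary}\label{cor:Galerkin}
For every $g\in\cH$, $\sup_E\|f_{h,E}-f_E\|\to0$ as $h\to0$. Moreover,
\[
 \sup_E\|f_{h,E}-f_E\|\leqslant\frac{C\|g\|}{\sqrt{\log(2+1/\eta_h)}}\,,\qquad\eta_h:=\|A^{-1}-A_h^{-1}\Pi_h\| .
\]
\end{corollary}

\begin{proof}
By scaling, let $\|g\|=1$. Both solutions then have norm and energy at most one, so both paths are at the origin for $E\geqslant1$. By C\'ea's lemma, $B_h:=A_h^{-1}\Pi_h\to A^{-1}$ strongly. The rescaled resolvent of $A_h$ is $1-(1+EB_h)^{-1}$, so Lemma \ref{lem:distance} and \eqref{eq:main} give the first claim. The same formula and \eqref{eq:dbound} give $d_E\leqslant C\eta_h$ for $E\leqslant1$. As the two solutions differ by at most $\eta_h\leqslant1$, the second claim follows.
\end{proof}

We finally consider rounding errors. Let $A$ be a real symmetric matrix with $\kappa^{-1}\leqslant A\leqslant1$, let $\|g\|=1$, and put $f=A^{-1}g$. Suppose that $N$ steps of an inexact Lanczos process give unit vectors $v_1=g,v_2,\dots,v_{N+1}$, a symmetric tridiagonal matrix $J$ with off-diagonal entries $\beta_2,\dots,\beta_N>0$, and a number $\beta_{N+1}\geqslant0$. With $V=[v_1,\dots,v_N]$, assume that
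\begin{equation}\label{eq:Paige}
\begin{gathered}
 AV=VJ+\beta_{N+1}v_{N+1}e_N^T+\Delta,\qquad\|\Delta\|\leqslant\delta,\\
 |\beta_{j+1}v_j^Tv_{j+1}|\leqslant\delta\quad(j\leqslant N),\qquad J\geqslant(2\kappa)^{-1}.
\end{gathered}
\end{equation}
Global orthogonality of the $v_j$ is not assumed. By Paige's analysis \cite{P76,P80}, floating-point Lanczos satisfies \eqref{eq:Paige} after exact normalisation of its vectors. There $\delta$ is the unit roundoff times a polynomial in $N$ and the dimension, and the last condition holds once $\delta$ is as small as required below. The CG iterate in Lanczos form and its energy error are
\[
 \widehat f:=VJ^{-1}e_1,\qquad\widehat E:=\|A^{1/2}(\widehat f-f)\|^2 .
\]

\begin{theorem}\label{thm:rounding}
There are absolute constants $C_0,C$ with the following property. If \eqref{eq:Paige} holds with $0<\delta\leqslant(2N\kappa)^{-C_0}$, then the exact path of the unperturbed problem satisfies
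\[
 \|\widehat f-f_{\widehat E}\|\leqslant\frac{C\|f\|}{\sqrt{\log(1/\delta)}}\,.
\]
\end{theorem}

\begin{proof}
Write $X\approx Y$ if $\|X-Y\|\leqslant(2N\kappa)^C\delta$. We take $C_0$ so large that each of the finitely many factors $(2N\kappa)^C$ below is at most $\delta^{-1/10}$, and that $\delta$ is small enough for Section \ref{sec:proofs} to apply. Note that $1\leqslant\|f\|\leqslant\kappa$.

\smallskip
\emph{Step 1: an exact problem with the same Lanczos matrix.} This construction is Paige's \cite{P10}. Write $V^TV=1+U+U^T$ with $U$ strictly upper triangular, and put $b=\beta_{N+1}v_{N+1}$ and $a=V^Tb$. The matrix
\[
 X:=UJ-JU+ae_N^T
\]
is upper triangular, with diagonal entries of modulus at most $2\delta$. The symmetry of $V^TAV$ gives $X-X^T=\Delta^TV-V^T\Delta$. Hence $X\approx0$. Set
\[
 W=(1+U)^{-1},\qquad Q=\begin{pmatrix}UW\\ VW\end{pmatrix},\qquad q=\begin{pmatrix}Wa\\ b-VWa\end{pmatrix},\qquad B=J\oplus A .
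\]
Direct multiplication shows that $Q^TQ=1$, $Q^Tq=0$ and $Qe_1=(0,g)=:\wt g$. In particular $\|W\|=\|1-UW\|\leqslant2$. Since $e_N^TW=e_N^T$,
\[
 JW-WJ=W(UJ-JU)W\approx-Wae_N^T .
\]
It follows that $Y:=BQ-QJ-qe_N^T\approx0$. The matrix $Q^TY=Q^TBQ-J$ is symmetric. Therefore
\[
 \wt A:=B-YQ^T-QY^T+Q(Q^TY)Q^T
\]
is symmetric, with $\wt A\approx B$, $\wt A\geqslant(4\kappa)^{-1}$ and $\wt AQ=QJ+qe_N^T$.

Thus $J$ is the exact Lanczos matrix of $\wt A$ and $\wt g$. Put $u=-f$, $\wt u=-\wt A^{-1}\wt g\approx(0,u)$ and $y=J^{-1}e_1$. The $N$-th CG polynomial and energy error of the pair $(\wt A,\wt u)$ are
\[
 p(\lambda)=\det(1-\lambda J^{-1}),\qquad\wt E=\wt g^{\,T}\wt A^{-1}\wt g-y_1\approx g^Tf-y_1 .
\]

\emph{Step 2: the energies agree} (compare \cite{ST}). We have $A\widehat f-g=y_Nb+\Delta y$ and $Ue_1=0$. Hence
\begin{align*}
 \widehat E&=\widehat f^{\,T}(A\widehat f-g)-g^T\widehat f+g^Tf\\
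 &\approx y_N\,y^Ta-e_1^TUy-y_1+g^Tf=y^TXy+g^Tf-y_1\approx\wt E .
\end{align*}
If $\widehat E\leqslant\delta^{1/2}$, then both $\widehat f$ and $f_{\widehat E}$ are within $(\kappa\widehat E)^{1/2}\leqslant\delta^{1/5}$ of $f$, and we are done. Otherwise $\wt E\geqslant\widehat E/2>0$. By Lemma \ref{lem:finite}(i), $\|u_{\widehat E}-u_{\wt E}\|\leqslant\delta^{1/3}$.

\smallskip
\emph{Step 3: comparison with the exact path.} Put $E=\wt E/(2\|f\|)^2$. The pairs
\[
 \Big(\frac BE,\frac{(0,u)}{2\|f\|}\Big),\qquad\Big(\frac{\wt A}E,\frac{\wt u}{2\|f\|}\Big)
\]
have vectors of norm at most one. Their resolvents $R_1$ differ by at most $4\kappa\|B-\wt A\|$, so $d_1\leqslant\varepsilon:=\delta^{1/2}$. Take $L$ as in \eqref{eq:L}, and put $\chi_E(\lambda)=\chi(\lambda/E)$. Then \eqref{eq:half} reads
\begin{equation}\label{eq:fp1}
 \|u_{\wt E}-\chi_E(A)p(A)u\|\leqslant C\|f\|L^{-1/2}.
\end{equation}
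The high frequencies of the computed error satisfy
\begin{equation}\label{eq:fp2}
 \|(1-\chi_E(A))(\widehat f-f)\|^2\leqslant\frac{\widehat E}{L^2E}\leqslant\frac{8\|f\|^2}{L^2}\,.
\end{equation}

For the low frequencies, let $\xi$ be a unit eigenvector of $A$ with eigenvalue $\lambda\leqslant2L^2E$. The vector $x(\lambda):=p(\lambda)(\lambda-J)^{-1}e_1$ is a polynomial in $\lambda$. By Cramer's rule its last entry is constant, hence equal to $-y_N$. Applying $\xi^TV(\lambda-J)=\xi^Tb\,e_N^T+\xi^T\Delta$ to $x(\lambda)$ gives
\[
 p(\lambda)\,\xi^Tg=-y_N\,\xi^Tb+\xi^T\Delta\,x(\lambda).
\]
Adding $\lambda\,\xi^T(\widehat f-f)=y_N\,\xi^Tb+\xi^T\Delta y$ and using $g=-Au$, we find
\[
 \lambda\,\xi^T\big(\widehat f-f-p(A)u\big)=\xi^T\Delta\,(y+x(\lambda)).
\]
Diagonalising $J$ and using \eqref{eq:growth} and \eqref{eq:L},
\[
 \|x(\lambda)\|\leqslant2\kappa\,p(-\lambda)\leqslant2\kappa\,e^{1+3L}\leqslant6\kappa\,\delta^{-1/2}.
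\]
Summing squares over an orthonormal family of such eigenvectors yields
\[
 \|\chi_E(A)(\widehat f-f-p(A)u)\|\leqslant8\kappa^2\sqrt N\,\delta^{1/2}\leqslant\delta^{1/3}.
\]
Together with \eqref{eq:fp1}, \eqref{eq:fp2} and Step 2, this proves the theorem.
\end{proof}

\begin{remark}
The theorems of Greenbaum \cite{Greenbaum} and Paige \cite{P10} identify a rounded computation with an exact one for a larger matrix. Theorem \ref{thm:rounding} returns to the original matrix, and allows $N$ and $\kappa$ to be as large as a fixed power of $1/\delta$. It gives a rigorous form of the observation in \cite{GS}, within two limits. The distance is measured relative to $\|f\|$ rather than to the current error, and we have not tried to obtain constants that would be informative in double precision.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Akhiezer} N.~I. Akhiezer, \emph{The classical moment problem and some related questions in analysis}, Oliver \& Boyd, 1965.

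\bibitem{dB} L. de Branges, \emph{Hilbert spaces of entire functions}, Prentice-Hall, 1968.

\bibitem{CLS} E. Carson, J. Liesen, Z. Strako\v{s}, \emph{Towards understanding CG and GMRES through examples}, arXiv:2211.00953.

\bibitem{CM} N. Caruso, A. Michelangeli, \emph{Convergence of the conjugate gradient method with unbounded operators}, Oper. Matrices 16 (2022); arXiv:1908.10110.

\bibitem{CMbook} N.~A. Caruso, A. Michelangeli, \emph{Inverse linear problems on Hilbert space and their Krylov solvability}, Springer Monographs in Mathematics; arXiv:2104.08133.

\bibitem{DM} H. Dym, H.~P. McKean, \emph{Gaussian processes, function theory, and the inverse spectral problem}, Academic Press, 1976.

\bibitem{ELP} B. Eicke, A.~K. Louis, R. Plato, \emph{The instability of some gradient methods for ill-posed problems}, Numer. Math. 58 (1990), 129--134.

\bibitem{GS} T. Gergelits, Z. Strako\v{s}, \emph{Tracking the trajectory in finite precision CG computations}, talk at the Seminar on Numerical Analysis, Nymburk, 2014.

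\bibitem{GT} M.~A. Gilles, A. Townsend, \emph{Continuous analogues of Krylov methods for differential operators}, arXiv:1803.11049.

\bibitem{Greenbaum} A. Greenbaum, \emph{Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences}, Linear Algebra Appl. 113 (1989), 7--63.

\bibitem{Hanke} M. Hanke, \emph{Conjugate gradient type methods for ill-posed problems}, Longman, 1995.

\bibitem{HS} M.~R. Hestenes, E. Stiefel, \emph{Methods of conjugate gradients for solving linear systems}, J. Res. Nat. Bur. Standards 49 (1952), 409--436.

\bibitem{HR} L. Hucker, M. Rei\ss, \emph{Early stopping for conjugate gradients in statistical inverse problems}, arXiv:2406.15001.

\bibitem{Kasahara} Y. Kasahara, \emph{Spectral theory of generalized second order differential operators and its applications to Markov processes}, Japan. J. Math. 1 (1975), 67--84.

\bibitem{Koosis} P. Koosis, \emph{The logarithmic integral I}, Cambridge University Press, 1988.

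\bibitem{NP} A.~S. Nemirovskiy, B.~T. Polyak, \emph{Iterative methods for solving linear ill-posed problems under precise information I, II}, Engrg. Cybernetics 22 (1984).

\bibitem{P76} C.~C. Paige, \emph{Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix}, J. Inst. Math. Appl. 18 (1976), 341--349.

\bibitem{P80} C.~C. Paige, \emph{Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem}, Linear Algebra Appl. 34 (1980), 235--258.

\bibitem{P10} C.~C. Paige, \emph{An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process}, SIAM J. Matrix Anal. Appl. 31 (2010), 2347--2359.

\bibitem{Steihaug} T. Steihaug, \emph{The conjugate gradient method and trust regions in large scale optimization}, SIAM J. Numer. Anal. 20 (1983), 626--637.

\bibitem{ST} Z. Strako\v{s}, P. Tich\'y, \emph{On error estimation in the conjugate gradient method and why it works in finite precision computations}, Electron. Trans. Numer. Anal. 13 (2002), 56--80.

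\bibitem{Tsuji} M. Tsuji, \emph{Potential theory in modern function theory}, Maruzen, 1959.

\end{thebibliography}

\end{document}
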